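\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\errs}{\mathsf{errs}}
\DeclareMathOperator{\conv}{conv}

\title{Generalized Boosting by Rebalancing the Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $Z$-learner promises that its false-positive and false-negative errors are
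bounded by some point of a set $Z\subseteq[0,1]^2$. Bressan et al.\ (2026)
proved that every such promise is either boostable or attainable by random
guessing, according to whether the closed convex hull of $Z$ avoids or meets
the region $\sqrt{z_1}+\sqrt{z_2}\ge1$. We give a short, self-contained proof
of this dichotomy. A line that separates the two sets specifies a fraction of
positive examples at which the learner beats every coin. If the learner is
always trained at that fraction, one potential function shows that the plain
sum of its hypotheses separates the sample. No cost-sensitive boosting theorem
is needed, and no weak hypothesis is ever tested. Replacing the fixed fraction
by a running average gives an adaptive booster as well.
\end{abstract}

\section{Introduction}

A classifier can err by raising a false alarm or by missing a true case, and a
learning algorithm may control one of these errors much better than the other.
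Classical boosting looks only at their sum: a learner whose total error stays
bounded below $1/2$ can be made arbitrarily accurate
\citep{schapire1990,freund1997}. \citet{bressan2026} let the guarantee be an
arbitrary set $Z$ of pairs of errors. Their main theorem says that $Z$ is
either boostable or trivial, and that the answer depends on the position of its
convex hull relative to
\[
  \C=\bigl\{\bz\in[0,1]^2:\sqrt{z_1}+\sqrt{z_2}\ge1\bigr\}.
\]
Their booster searches for costs for the two kinds of mistakes under which the
learner is useful, and runs a cost-sensitive boosting algorithm with those
costs.

A booster also controls how many positive examples the weak learner sees. This
suggests a different question:
\begin{center}
\emph{Is there a fraction of positive examples at which the learner must beat
every coin?}
\end{center}
Each answer leads quickly to one half of the dichotomy. If there is no such
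fraction, then a coin meets the guarantee under every distribution. If there is
one, we train the learner at that fraction only. Its hypotheses then tend to
score positive examples above negative ones, however we weight the examples
within each class, and this is enough for boosting.

\subsection{Main Results}

Let $\F\subseteq\{-1,+1\}^{\X}$ be a concept class. We identify a possibly
randomized hypothesis with the function $h:\X\to[0,1]$ that gives its
probability of predicting $+1$. Its \emph{error vector} for a target $f\in\F$
and a distribution $\D$ over $\X$ lists its false positives and its false
negatives:
\[
  \errs_{\D,f}(h)=\Bigl(\E_{\D}\bigl[h\cdot\mathbb{I}\{f=-1\}\bigr],\
  \E_{\D}\bigl[(1-h)\cdot\mathbb{I}\{f=+1\}\bigr]\Bigr).
\]
The \emph{error} of $h$ is the sum of the two coordinates. The next two
definitions are those of \citet{bressan2026}.

\begin{definition}[$Z$-learner]
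An algorithm $\A$ is a \emph{$Z$-learner} for $\F$, with sample complexity
$m_0$, if the following holds for all $f\in\F$, all $\D$, and all
$\epsilon,\delta\in(0,1)$. Given $m_0(\epsilon,\delta)$ independent examples
from $\D$ labeled by $f$, with probability at least $1-\delta$ it outputs an
$h$ such that $\errs_{\D,f}(h)\le\bz+(\epsilon,\epsilon)$ coordinate-wise for
some $\bz\in Z$. A \emph{PAC learner} is defined in the same way, with the
requirement that $h$ have error at most $\epsilon$.
\end{definition}

\begin{definition}[Boostable and trivial sets]
A set $Z$ is \emph{boostable} if a single algorithm $B$, given oracle access to
any $Z$-learner $\A$ for any class $\F$, is a PAC learner $B^{\A}$ for $\F$. It
is \emph{trivial} if some algorithm is a $Z$-learner for all classes while
outputting only \emph{random guesses}, that is, constant functions $h\equiv p$.
\end{definition}

As in that work, learners are told $\epsilon$ and $\delta$, and the booster
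knows the sample complexity $m_0$ of its oracle. Our contribution is a new
proof of the following theorem, in which $\overline Z$ is the closure of $Z$.

\begin{theorem}[{\bf Boostability dichotomy}; \citealp{bressan2026}]
\label{thm:main}
Let $Z\subseteq[0,1]^2$.
\begin{enumerate}
  \item If $\conv(\overline Z)\cap\C=\emptyset$, then $Z$ is boostable.
  \item If $\conv(\overline Z)\cap\C\ne\emptyset$, then $Z$ is trivial.
\end{enumerate}
\end{theorem}

The whole proof is in Sections~\ref{sec:prelim}, \ref{sec:boost}
and~\ref{sec:lower}. Apart from elementary inequalities, it uses only the
separation of convex sets in the plane and Hoeffding's bound. It does not
assume the classical boosting theorem. The same method recovers the second
result of \citet{bressan2026}, which we treat separately in
Section~\ref{sec:adaptive}.

\begin{theorem}[{\bf Adaptive boosting}; \citealp{bressan2026}]
\label{thm:adaptive}
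One algorithm $B$ boosts every $Z$ with $\conv(\overline Z)\cap\C=\emptyset$.
\end{theorem}

\paragraph{Technical simplifications.}
The original proof of the first item obtains a cost vector from Sion's minimax
theorem and locates it by binary search, testing every weak hypothesis and
restarting after a failed test. It then imports a consistency lemma for
cost-sensitive boosting from \citet{bressan2025} and applies a compression
bound. For the dichotomy alone, one could skip the search, hand the costs to
the booster, and quote Theorem~A of \citet{bressan2025}. That shortcut leaves
the work inside the quoted theorem, where a cost-weighted update and a
cost-weighted vote are analyzed through the minimax theorem and the value of a
random-guessing game.

We keep the separating line and the compression bound, and replace everything
between them by the identity~\eqref{eq:identity} and the computation in
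Lemma~\ref{lem:consistent}. That computation is linear in the weak hypothesis,
so it needs the weak guarantee only in expectation. Hence there is no union
bound over the calls to $\A$, and the confidence required of $\A$ does not grow
with the number of rounds. In particular, we have no use for the confidence
amplification theorem of \citet{bressan2026}, and we do not reprove it.

\subsection{Related Work}

The closest works are \citet{bressan2026} and its predecessor
\citep{bressan2025}, which identified the region $\C$ and its tangent lines. We
take the function $v$ below from the former, and our proof of the second item
of Theorem~\ref{thm:main} is a shortened form of theirs. They read the normal
of a tangent line as a label distribution in the lower bound and as a cost
vector in the upper bound. We use the first reading in both.

The tools that this makes available are well known. Trading costs for class
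proportions is standard in cost-sensitive learning
\citep{elkan2001,zadrozny2003}, and boosters that give the two classes equal
mass appear in \citet{kearns1999} and \citet{long2005}. Our weights and our
potential are those of bipartite RankBoost \citep{freund2003}, whose use for
classification was studied by \citet{rudin2009}. Weak guarantees in expectation
are used, for example, by \citet{brukhim2020}. The generalization step is the
compression argument of \citet{littlestone1986}. The running average in
Section~\ref{sec:adaptive} is follow-the-leader for the square loss
\citep[Chapter~3]{cesabianchi2006}.

\section{Preliminaries}\label{sec:prelim}

We assume $Z\ne\emptyset$, since the empty set is vacuously boostable. For
$q\in[0,1]$ and $\bz\in[0,1]^2$ let
\[
  v(q;\bz)=q(1-q)-qz_1-(1-q)z_2 .
\]
This function has a simple meaning when $q$ is the fraction of positive
examples. Let $P$ and $N$ be distributions on the positive and on the negative
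points of $f$, and let $\D=qP+(1-q)N$. Then
$\errs_{\D,f}(h)=\bigl((1-q)\E_Nh,\ q(1-\E_Ph)\bigr)$, and so
\begin{equation}\label{eq:identity}
  v\bigl(q;\errs_{\D,f}(h)\bigr)=q(1-q)\,\bigl(\E_Ph-\E_Nh\bigr).
\end{equation}
Thus $v$ vanishes for every random guess, and it is positive only if $h$ scores
positive points higher than negative ones on average.

We say that $(q,\gamma)$ \emph{certifies} $Z$ if $q\in[0,1]$, $\gamma>0$, and
$v(q;\bz)\ge\gamma$ for all $\bz\in Z$. This forces
$\gamma\le q(1-q)\le1/4$. The largest such $\gamma$ is the \emph{margin} of $Z$
in the sense of \citet{bressan2026}.

\begin{lemma}\label{lem:separation}
Some pair $(q,\gamma)$ certifies $Z$ if and only if
$\conv(\overline Z)\cap\C=\emptyset$.
\end{lemma}

\begin{proof}
Since $v(q;\cdot)$ is affine, a bound $v(q;\cdot)\ge\gamma>0$ extends from $Z$
to $\conv(\overline Z)$. On the other hand $v(q;\cdot)\le0$ on $\C$, because
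$q(1-q)(\sqrt{z_1}+\sqrt{z_2})^2\le qz_1+(1-q)z_2$ by Cauchy--Schwarz.

Conversely, suppose that the compact convex set $\conv(\overline Z)$ misses
$\C$. Then it misses the closed convex set
$\C'=\{\bc\in[0,\infty)^2:\sqrt{c_1}+\sqrt{c_2}\ge1\}$. Two such sets are
strictly separated: there are $\bw\ne0$ and $\gamma>0$ with
$\bw\cdot\bz+\gamma\le\bw\cdot\bc$ for all $\bz\in Z$ and $\bc\in\C'$. As $\C'$
is upward closed, $\bw$ is nonnegative, and after rescaling $\bw$ and $\gamma$
we have $\bw=(q,1-q)$. Now take $\bc=((1-q)^2,q^2)\in\C'$, for which
$\bw\cdot\bc=q(1-q)$.
\end{proof}

We need just one property of a $Z$-learner. Suppose that $(q,\gamma)$ certifies
$Z$, and let $h$ be the learner's output on $n=m_0(\gamma/4,\gamma/4)$ examples
from any distribution $\D$. Write $(e_1,e_2)=\errs_{\D,f}(h)$. The quantity
$qe_1+(1-q)e_2$ is at most $q(1-q)-3\gamma/4$ except with probability
$\gamma/4$, and it never exceeds $1$. Its mean is therefore at most
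$q(1-q)-\gamma/2$, that is,\footnote{Our boosters evaluate the probabilities
$h(x)$. If a randomized hypothesis can only be run, draw its random bits once
and count them among those of $\A$. The resulting hypothesis is deterministic
and still satisfies~\eqref{eq:mean}, as $v(q;\cdot)$ is affine.}
\begin{equation}\label{eq:mean}
  \E\,v\bigl(q;\errs_{\D,f}(h)\bigr)\ge\gamma/2 .
\end{equation}

\section{Boosting}\label{sec:boost}

This section proves the first item of Theorem~\ref{thm:main}. By
Lemma~\ref{lem:separation}, it suffices to boost a certified set.

\begin{theorem}[Boosting]\label{thm:boost}
Suppose that $(q,\gamma)$ certifies $Z$ and that $\A$ is a $Z$-learner for
$\F$. Let $\epsilon,\delta\in(0,1)$, and let $S$ consist of $m$ independent
examples from $\D$ labeled by $f\in\F$. Put $n=m_0(\gamma/4,\gamma/4)$,
$T=\lceil\gamma^{-2}\ln(m^2/\delta)\rceil$ and $k=nT+1$. If
\begin{equation}\label{eq:size}
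  m\ge k+\frac{k\ln m+\ln(6/\delta)}{\epsilon},
\end{equation}
then with probability at least $1-\delta$ the output of
Algorithm~\ref{alg:boost} has error at most $\epsilon$.
\end{theorem}

Since $k$ grows only logarithmically with $m$, condition~\eqref{eq:size} holds
for some $m=\widetilde O\bigl(n/(\epsilon\gamma^2)\bigr)$, where
$\widetilde O$ hides logarithms of $n$, $1/\epsilon$, $1/\gamma$ and
$1/\delta$. So Algorithm~\ref{alg:boost} is a PAC learner.

The algorithm builds a score $F_t$. Within each class it concentrates on the
examples whose scores are worst so far, while the total mass of the positive
class stays equal to $q$.

\begin{algorithm}[ht]
\caption{Boosting at a fixed fraction of positive examples}\label{alg:boost}
\begin{algorithmic}[1]
\REQUIRE sample $S=(x_i,y_i)_{i=1}^m$; learner $\A$; parameters $q,\gamma,n,T$.
\STATE If all labels in $S$ agree, return the hypothesis that always predicts
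that label.
\STATE Let $I_+=\{i:y_i=+1\}$, $I_-=\{j:y_j=-1\}$, and $F_0\equiv0$.
\FOR{$t=1,\dots,T$}
  \STATE Let $P_t$ pick $x_i$, $i\in I_+$, with probability proportional to
  $e^{-F_{t-1}(x_i)}$.
  \STATE Let $N_t$ pick $x_j$, $j\in I_-$, with probability proportional to
  $e^{F_{t-1}(x_j)}$.
  \STATE Run $\A$ on $n$ independent labeled examples from
  $\D_t=qP_t+(1-q)N_t$ to get $h_t$.
  \STATE Let $F_t=F_{t-1}+\gamma h_t$.
\ENDFOR
\RETURN the hypothesis that predicts $+1$ at $x$ if and only if
$F_T(x)\ge\min_{i\in I_+}F_T(x_i)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:consistent}
With the parameters of Theorem~\ref{thm:boost}, for every sample $S$ labeled by
some $f\in\F$, the output of Algorithm~\ref{alg:boost} is consistent with $S$
with probability at least $1-\delta/2$.
\end{lemma}

\begin{proof}
We may assume that both labels occur. Let
\[
  \Phi_t=\sum_{i\in I_+}\sum_{j\in I_-}e^{F_t(x_j)-F_t(x_i)} .
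\]
The terms of $\Phi_{t-1}$, once normalized, are the probabilities of the pairs
under $P_t\times N_t$. Using $e^u\le1+u+u^2$ for $|u|\le1$, we get
\begin{equation}\label{eq:step}
  \frac{\Phi_t}{\Phi_{t-1}}
  =\E_{x\sim P_t,\,x'\sim N_t}\,e^{\gamma(h_t(x')-h_t(x))}
  \le1-\gamma\bigl(\E_{P_t}h_t-\E_{N_t}h_t\bigr)+\gamma^2 .
\end{equation}
Given the earlier rounds, \eqref{eq:identity} and~\eqref{eq:mean} show that
$\E_{P_t}h_t-\E_{N_t}h_t$ has mean at least $\gamma/(2q(1-q))\ge2\gamma$. Hence
\[
  \E\,\Phi_T\le(1-\gamma^2)^T\,\Phi_0\le e^{-\gamma^2T}m^2/4\le\delta/2 .
\]
By Markov's inequality, $\Phi_T<1$ with probability at least $1-\delta/2$. In
that case $F_T(x_j)<F_T(x_i)$ for all $i\in I_+$ and $j\in I_-$, so the output
is consistent with $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boost}]
Draw the internal random bits for the $T$ calls to $\A$ in advance,
independently of $S$, and condition on them. Every sequence of $k=nT+1$ indices
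in $\{1,\dots,m\}$ now defines a hypothesis: run $\A$ on the $T$ successive
blocks of $n$ indexed examples, and threshold the sum of the results at its
value on the last indexed example. The output of the algorithm is one of these
$m^k$ hypotheses or one of the two constant labels. Each of them is independent
of a fixed set of at least $m-k$ examples. So the probability that one of them
is consistent with $S$ and has error above $\epsilon$ is at most
\begin{equation}\label{eq:count}
  (m^k+2)(1-\epsilon)^{m-k}\le3m^ke^{-\epsilon(m-k)},
\end{equation}
which is at most $\delta/2$ by~\eqref{eq:size}. Averaging over the random bits
and adding the failure probability of Lemma~\ref{lem:consistent} completes the
proof.
\end{proof}

\section{Adaptive Boosting}\label{sec:adaptive}

This section is not needed for Theorem~\ref{thm:main}. The potential $\Phi_t$
does not involve $q$, so the fraction of positive examples can change between
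rounds without a restart. The function $v(\cdot\,;\bz)$ is a parabola with its
peak at $(1-z_1+z_2)/2$, and we simply follow the average of the peaks seen so
far.

The \emph{adaptive variant} of Algorithm~\ref{alg:boost} is not given $q$. It
sets $\eta=\gamma/4$ and $\mu_1=1/2$. In round $t$ it rounds $\mu_t$ to a
nearest multiple $q_t$ of $1/T$, and uses
\[
  \D_t=q_tP_t+(1-q_t)N_t,\qquad F_t=F_{t-1}+\eta\,q_t(1-q_t)\,h_t .
\]
It then computes $\bz^{(t)}=\errs_{\D_t,f}(h_t)$ from the sample, and sets
\[
  c_t=\frac{1-z^{(t)}_1+z^{(t)}_2}{2}\in[0,1],\qquad
  \mu_{t+1}=\frac{c_1+\dots+c_t}{t}.
\]

\begin{theorem}[Boosting with an unknown fraction]\label{thm:unknown}
Theorem~\ref{thm:boost} also holds for the adaptive variant, with
$T=\lceil32\gamma^{-2}(4+\ln(m^2/\delta))\rceil$ and $k=(n+1)T+1$.
\end{theorem}

Theorem~\ref{thm:adaptive} follows by repeatedly halving a guess for $\gamma$,
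as in \citet{bressan2026}. Both proofs are in Appendix~\ref{app:adaptive}.

\paragraph{Comparison with binary search.}
Given $\gamma$, the booster of \citet{bressan2026} makes
$O(\gamma^{-2}\log m\,\log(1/\gamma))$ calls to $\A$, and its analysis requires
all of them to succeed. The adaptive variant makes
$O(\gamma^{-2}\log(m/\delta))$ calls, each of which may fail with probability
$\gamma/4$. In both cases the sample size is
$\widetilde O(1/(\epsilon\gamma^2))$ times that of one call.

\section{Lower Bound}\label{sec:lower}

It remains to prove the second item of Theorem~\ref{thm:main}. By
Lemma~\ref{lem:separation}, it can be stated as follows.

\begin{theorem}
If no pair certifies $Z$, then $Z$ is trivial.
\end{theorem}

\begin{proof}
The learner computes the fraction $q$ of positive labels in its sample. By
assumption $\inf_{\bz\in Z}v(q;\bz)\le0$, so by compactness it can choose
$\bz\in\overline Z$ with $v(q;\bz)\le0$. It outputs $h\equiv p$, where $p$ is
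the largest number in $[0,1]$ with $p(1-q)\le z_1$. Then also
$(1-p)q\le z_2$. This is clear if $p=1$. Otherwise $q<1$ and $z_1=p(1-q)$, so
that
\[
  0\ge v(q;\bz)=(1-q)\bigl((1-p)q-z_2\bigr).
\]
Let $r$ be the true probability of a positive label. By Hoeffding's bound,
$\lceil2\epsilon^{-2}\ln(2/\delta)\rceil$ examples give $|q-r|\le\epsilon/2$
with probability at least $1-\delta$, and then
\[
  \errs_{\D,f}(h)=\bigl(p(1-r),\,(1-p)r\bigr)\le\bz+(\epsilon/2,\epsilon/2).
\]
Some point of $Z$ is within $\epsilon/2$ of $\bz$ in both coordinates. Hence
this is a $Z$-learner for every class.
\end{proof}

\appendix
\section{Missing Proofs of Section~\ref{sec:adaptive}}\label{app:adaptive}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
We first compare the fractions $q_t$ with the unknown $q$. Let
$L_t=\min_a\sum_{s\le t}(a-c_s)^2$, with $L_0=0$. Since
$\sum_{s<t}(a-c_s)^2=L_{t-1}+(t-1)(a-\mu_t)^2$, adding $(a-c_t)^2$ and
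minimizing over $a$ gives the recurrence
$L_t=L_{t-1}+(1-1/t)(\mu_t-c_t)^2$ of \citet{welford1962}. Rounding $\mu_t$ to
$q_t$ changes $(\mu_t-c_t)^2$ by at most $1/T$. Therefore
\[
  \sum_{t=1}^T(q_t-c_t)^2\le1+L_T+\sum_{t=1}^T\frac1t
  \le\sum_{t=1}^T(q-c_t)^2+2\sqrt T ,
\]
where we used $2+\ln T\le2\sqrt T$. Put $V_t=v(q;\bz^{(t)})$. As
$v(a;\bz^{(t)})+(a-c_t)^2$ does not depend on $a$, this says that
\begin{equation}\label{eq:regret}
  \sum_{t=1}^Tv(q_t;\bz^{(t)})\ge\sum_{t=1}^TV_t-2\sqrt T .
\end{equation}

Next, apply~\eqref{eq:step} with the step $\eta q_t(1-q_t)\le\eta/4$ in place
of $\gamma$. By~\eqref{eq:identity},
\[
  \Phi_t/\Phi_{t-1}\le1-\eta\,v(q_t;\bz^{(t)})+\eta^2/16
  \le\exp\bigl(-\eta\,v(q_t;\bz^{(t)})+\eta^2/16\bigr).
\]
Multiplying over $t$ and using~\eqref{eq:regret}, we get
\[
  \Phi_T\le\frac{m^2}{4}\exp\Bigl(2\eta\sqrt T+\frac{\eta^2T}{16}\Bigr)
  \prod_{t=1}^Te^{-\eta V_t}.
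\]
Inequality~\eqref{eq:mean} holds under every distribution, whatever its
fraction of positive examples. So, given the earlier rounds, $V_t\in[-1,1]$ has
mean at least $2\eta$, and $e^{-\eta V_t}$ has mean at most
$1-2\eta^2+\eta^2\le e^{-\eta^2}$. Together with $2\eta\sqrt T\le4+\eta^2T/4$,
this yields
\[
  \E\,\Phi_T\le\frac{m^2}{4}\exp\Bigl(4-\frac{\eta^2T}{2}\Bigr)\le\frac\delta2 .
\]
As in Lemma~\ref{lem:consistent}, the output is consistent with $S$ with
probability at least $1-\delta/2$.

Finally, given the random bits of $\A$, the output is a constant label or is
determined by $nT+1$ indexed examples and the values $q_1,\dots,q_T$. There are
at most $m^{nT+1}(T+1)^T\le m^k$ such descriptions, since $T+1\le k\le m$.
Hence~\eqref{eq:count} applies with the new value of $k$, and we conclude as in
Theorem~\ref{thm:boost}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
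Run the adaptive variant on the same sample with $\gamma=2^{-j}$ for
$j=2,\dots,m$, and return the first output that is consistent with the sample
(or any hypothesis if there is none). By Lemma~\ref{lem:separation}, some pair
$(q,2^{-J})$ certifies $Z$. If $m\ge J$, the previous proof shows that one of
the runs $j\le J$ is consistent with probability at least $1-\delta/2$. The
bound~\eqref{eq:count} does not use the certificate, so for large $m$ it
applies to each of these runs with its own $k=k_j$. For fixed $\delta$ we have
$k_j=O(\log m)$, so the sum of these bounds over $j\le J$ tends to $0$ as
$m\to\infty$, uniformly in $f$ and $\D$. Once that sum is at most $\delta/2$,
the returned hypothesis has error at most $\epsilon$ with probability at least
$1-\delta$.
\end{proof}

\end{document}
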